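# Feature-Free Elliptical Potentials for Stage-Wise Constrained Contextual Bandits via Analytic Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret analyses of optimistic and safe bandit algorithms must bound the uncertainty accumulated along adaptively chosen inputs. For linear models, the elliptical potential lemma bounds it by $O(\log T)$. We prove the same bound for every real-analytic model with finitely many parameters and compact parameter and input sets. The model may be nonconvex and unidentifiable, and its linear span may be infinite-dimensional. We also bound its total leverage by one constant under all designs. Hence bounded tanh, softplus and radial-basis networks have eluder dimension $O(\log(1/\varepsilon))$, bounded star number, and least-squares coresets of constant size. For stage-wise constrained bandits, we obtain $O(\sqrt T\log T)$ regret without convexifying the cost class, and we verify the reward-design condition of Hu, Simchi-Levi and Azizan with its smallest exponent. The constants depend on the model and are not effective.

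## 1 Introduction

Safe sequential decisions, such as choosing a dose under a toxicity limit, are often based on nonlinear parametric models. The price of safety depends on how long such a model can remain uncertain at the inputs being tried. The standard tool for bounding this is the elliptical potential lemma (Abbasi-Yadkori et al., 2011). Its proof uses a determinant, so it needs finitely many linear features.

Hu, Simchi-Levi and Azizan (2025), henceforth HSA, meet this restriction twice. For rewards on infinite action sets, they assume that a nonlinear design bonus has a polylogarithmic sum, and they verify this when reward differences have finitely many features. For costs, they use convexity to construct approximate features. They ask which nonconvex classes can avoid paying for their convex hull. Both issues lead to one question:

> *Does the elliptical potential lemma need finitely many features, or are finitely many parameters enough?*

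**Our contribution.** We show that finitely many parameters are enough when the model is real-analytic.

- The cumulative leverage is $O(\log T)$ along every sequence, and the total leverage is $O(1)$ under every design (Theorem 1).
- Analytic reward and cost classes admit feasible policies with $O(\sqrt T\log T)$ regret, for compact action sets and adaptive contexts (Theorem 2).
- HSA's design inequality holds with a single logarithm whenever the dependence on the action comes from an analytic family. The dependence on the context can be arbitrary (Theorem 3).

Proposition 2 shows that neither infinite differentiability nor a bounded design condition number can replace analyticity. It also shows that convex relaxations can lose an arbitrarily large power of the logarithm.

Our proof replaces orthogonalization by division of convergent power series. An informative observation leaves a remainder after division by earlier observations. These remainders fall into finitely many types, and within each type their sizes increase geometrically.

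**Paper structure.** Table 1 compares the available bounds, and Appendix A discusses earlier work. Sections 2 and 3 give the setting and the algorithm. Section 4 states the main guarantees, and Section 5 treats the design condition. Appendices B–F contain the proofs.

*Table 1: Leverage bounds for a fixed model.*

| Method | Classes | Cumulative leverage | Total leverage |
|---|---|---|---|
| Determinants (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013) | Linear, generalized linear | $O(\log T)$ | $O(1)$ |
| Kernel or convex relaxation (Srinivas et al., 2010; HSA) | Analytic | A power of $\log T$ growing with dimension | No uniform bound |
| This work | Analytic | $O(\log T)$ | $O(1)$ |

## 2 Problem Setup

**Notation.** We write $\mu(g)=\int g\,d\mu$ and $\mu_{\le t}=\mu_1+\dots+\mu_t$, and define $\mu_{<t}$ similarly. For an action distribution $p$, let $g(x,p)=\int g(x,a)\,p(da)$. We use $0/0=0$ and $b/0=\infty$ for $b>0$. The uniform covering number is $\mathcal N(\mathcal K,u)$. Implicit constants depend only on the model.

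### 2.1 Contextual Bandits with Stage-wise Constraints

At round $t$, a context $X_t\in\mathcal X$ is drawn from a law $Q_t$ that may depend on the history. HSA take $Q_t$ to be fixed. The learner draws $A_t\in\mathcal A$ from $\pi_t(\cdot\mid X_t)$ and observes a reward and a cost in $[0,1]$. Their conditional means are $f^*(Z_t)$ and $c^*(Z_t)$, where $Z_t=(X_t,A_t)$. The functions $f^*$ and $c^*$ belong to known $[0,1]$-valued classes $\mathcal F$ and $\mathcal C$.

A policy is *feasible* if $c^*(x,\pi)\le\tau$ for every $x$. Let $\pi^*$ be the best feasible policy at each context, and put
$$\operatorname{Reg}(T)=\sum_{t=1}^T\mathbb E_{X\sim Q_t}\big[f^*(X,\pi^*)-f^*(X,\pi_t)\big].$$
All maximizers are selected measurably.

**Assumption 1.** A known action $a_0$ satisfies $c(x,a_0)=c_0$ for all $c\in\mathcal C$ and $x\in\mathcal X$, where $\Delta=\tau-c_0>0$.

### 2.2 Analytic Classes and Nonlinear Leverage

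**Definition 1.** An *analytic model* is a function $h(\theta,z)$ that is real-analytic on a neighborhood of $\Theta\times\mathcal Z$, where $\Theta\subset\mathbb R^k$ and $\mathcal Z\subset\mathbb R^D$ are compact. The functions $h_\theta=h(\theta,\cdot)$ form an *analytic class*. For a finite measure $\mu$ on $\mathcal Z$ and $\lambda\ge0$, the *leverage* of $z$ is
$$\ell_\lambda(z\|\mu)=\sup_{\theta\in\Theta}\frac{h_\theta(z)^2}{\lambda+\mu(h_\theta^2)}.$$

Examples include any fixed network with bounded weights and inputs whose nonlinearities are tanh, sigmoid, softplus, GELU, Gaussian or softmax.

If $\mathcal K$ is an analytic class, then so is $\mathcal K-\mathcal K$. The *eluder dimension* $d_E(\mathcal K,\varepsilon)$ is the supremum of those $n$ for which there are $\varepsilon'\ge\varepsilon$, points $z_i$, and differences $h_i\in\mathcal K-\mathcal K$ with
$$\sum_{j<i}h_i(z_j)^2\le\varepsilon'^2<h_i(z_i)^2\qquad(1\le i\le n).$$
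Replacing $j<i$ by $j\ne i$ defines the *star number*.

## 3 Algorithm Design

We use optimistic rewards and pessimistic costs, as in Pacchiano et al. (2024) and HSA. Only the analysis is new.

Let $\mathcal F$ and $\mathcal C$ be analytic, and let $\beta=O(\log(T/\delta))$ be the regression budget specified in Appendix D. Round $t$ has three steps.

1. Compute least-squares fits $\hat f^t\in\mathcal F$ and $\hat c^t\in\mathcal C$ from past data.
2. For each $\mathcal K\in\{\mathcal F,\mathcal C\}$, with fit $\hat g^t$, form
$$\mathcal S_t^{\mathcal K}=\Big\{g\in\mathcal K:\sum_{i<t}\big(g(Z_i)-\hat g^t(Z_i)\big)^2\le\beta\Big\},\qquad w_t^{\mathcal K}(z)=\sup_{g,g'\in\mathcal S_t^{\mathcal K}}|g(z)-g'(z)|.$$
3. Put $V_t(x,p)=\sup_{c\in\mathcal S_t^{\mathcal C}}c(x,p)$ and choose
$$\pi_t(\cdot\mid x)\in\arg\max_{p:\,V_t(x,p)\le\tau}\Big\{\hat f^t(x,p)+w_t^{\mathcal F}(x,p)+\frac{w_t^{\mathcal C}(x,p)}{\Delta}\Big\}.\tag{1}$$

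The algorithm does not need to know the constant in Theorem 1.

## 4 Theoretical Guarantees

We first state the potential bounds and their consequences, and then the structural result behind them.

**Theorem 1.** For every analytic model there is $d<\infty$ with the following properties.

(a) Every finite measure $\mu$ on $\mathcal Z$ satisfies
$$\int\ell_0(z\|\mu)\,\mu(dz)\le d.$$

(b) For all finite measures $\mu_1,\dots,\mu_T$ and all $\lambda>0$,
$$\sum_{t=1}^T\int\ell_\lambda(z\|\mu_{\le t})\,\mu_t(dz)\le d\log\Big(1+\frac{\mu_{\le T}(\mathcal Z)}{\lambda}\Big).$$

For linear models, (a) says that leverage scores sum to at most the dimension, and (b) is the elliptical potential lemma. Repeating a single point shows that the order $\log T$ is optimal for every nonzero model. We write $d_{\mathcal K}$ for the constant of the difference class $\mathcal K-\mathcal K$.

**Corollary 1.** Let $\mathcal K$ be an analytic class and let $0<\varepsilon<1$.

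(a) We have $d_E(\mathcal K,\varepsilon)=O(\log(2/\varepsilon))$. The star number is at most $2d_{\mathcal K}$ at every scale.

(b) There is $n_0(\mathcal K,\varepsilon)$ such that every finite dataset in $\mathcal Z\times[0,1]$ has a weighted subset of at most $n_0$ points that preserves the squared loss of every $g\in\mathcal K$ within a factor $1\pm\varepsilon$.

**Theorem 2.** Suppose that $\mathcal F$ and $\mathcal C$ are analytic classes on $\mathcal X\times\mathcal A$, that Assumption 1 holds, and that $T\ge2$. With probability at least $1-\delta$, all policies in (1) are feasible and
$$\operatorname{Reg}(T)=O\Big(\frac{\sqrt T\,\log(T/\delta)}{\Delta}\Big).$$

This is the horizon dependence of the standard guarantee for linear models.

To state the structural result, fix an analytic model $h$. A *section* is a pair $g=(w,z)\in(0,\infty)\times\mathcal Z$, viewed as the function $g(\theta)=w\,h(\theta,z)$. We call $w$ its *weight*.

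An *instance* is a tuple $\omega=(S,f,\vartheta,M)$, where $S$ is a finite set of sections, $f$ is a section, $\vartheta\in\Theta$, $M\ge1$, and
$$|f(\vartheta)|>M\max_{g\in S}|g(\vartheta)|.$$
An empty maximum is zero. We call $M$ the *margin* and write $W_\omega$ for the largest weight in $S\cup\{f\}$.

A set $E$ of instances is *good* if, for some $N\ge1$, each $\omega\in E$ can be given a *scale* $s_\omega>0$ and a set of *helpers* $H_\omega\subseteq S_\omega$ such that:

- **(G1)** $|H_\omega|\le N$ and $|f_\omega(\vartheta_\omega)|/N\le s_\omega\le NW_\omega$.
- **(G2)** If $\omega,\omega'\in E$ and $H_{\omega'}\cup\{f_{\omega'}\}\subseteq S_\omega$, then $s_\omega>2s_{\omega'}$.

**Proposition 1.** For some $M$, the instances with margin at least $M$ are covered by finitely many good sets.

**Proof sketch.** We subtract from $f$ a combination of a few sections of $S$ with bounded analytic coefficients. The scale is the size of the remainder. Because convergent power series form a Noetherian ring, we can choose a remainder that cannot be reduced further in the limit of large margins. An earlier remainder of the same shape and comparable or larger size would reduce it, which gives (G2).

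Along a sequence, each good set can therefore be visited only logarithmically often. Finally, exponential random weights turn each leverage into a lower bound on the probability of such a visit. This gives Theorem 1.

## 5 Extension to the Reward-Design Condition

In this section $\mathcal X$ is arbitrary. For a design $\rho$ on $\mathcal A$, the condition number of Agarwal et al. (2024) is
$$\mathcal V_x(\rho)=\sup_a\ \sup_{h\in\mathcal F-\mathcal F}\frac{h(x,a)^2}{\rho(h(x,\cdot)^2)}.$$
Given a reference design $\rho_x$ and a mass $d_x\ge1$, HSA use the bonus
$$q_t(x,a)=\sup_{h\in\mathcal F-\mathcal F}\frac{h(x,a)^2}{d_x\,\rho_x(h(x,\cdot)^2)+\sum_{i<t}\int h(x,b)^2\,\pi_i(db\mid x)}.$$
Their Assumption 5 requires $\sum_{t\le T}q_t(x,\pi_t)=O((1+\log T)^{p_V+1})$ for all policy sequences, for some $p_V\ge0$.

**Theorem 3.** Suppose that all functions $f(x,\cdot)$, for $f\in\mathcal F$ and $x\in\mathcal X$, belong to one analytic class on $\mathcal A$. Then there are $C<\infty$ and a finitely supported design $\rho$ with $\sup_x\mathcal V_x(\rho)\le C$. Moreover, whenever $d_x\ge\mathcal V_x(\rho_x)$, every policy sequence satisfies
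$$\sum_{t=1}^Tq_t(x,\pi_t)\le C\log(1+T).$$

Thus one can take $p_V=0$ for every model $f(x,a)=F(g(x),a)$ with $F$ analytic and $g:\mathcal X\to\Theta$ arbitrary. The reference can be the optimal design used by HSA or the single design $\rho$.

The next result shows why simpler approaches do not give these conclusions.

**Proposition 2.**

(a) There is a single-context class with $\log\mathcal N(\mathcal F,u)\le\log(2/u)$ for $u\le1$ and a design of condition number at most $2$, such that some policy sequence has $\sum_{t\le T}q_t(x,\pi_t)\ge T/d_x$ for every reference. Every algorithm has worst-case expected regret $\Omega(T^{2/3})$ on this class, even without costs.

(b) There is a $C^\infty$ model on $[0,1]^2$ whose class has eluder dimension and star number at least $e^{\sqrt{\log(1/\varepsilon)}}-1$.

(c) Fix $J\ge1$ and let $\mathcal G$ be the analytic class of networks
$$z\mapsto\frac12+\frac1{2J}\sum_{j=1}^J\alpha_je^{-|z-\theta_j|^2},\qquad \alpha_j\in[-1,1],\quad\theta_j,z\in[0,1]^D.$$
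As $\varepsilon\to0$, every convex class $\mathcal K\supseteq\mathcal G$ satisfies
$$d_E(\mathcal K,\varepsilon)=\Omega\bigg(\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{D}\bigg).$$
The same bound holds for the dimension of any linear space that approximates $\mathcal K-\mathcal K$ uniformly within $\varepsilon$.

HSA's cost term has order at least $m_T\sqrt T$, where $m_T$ is this approximation dimension at $\varepsilon=1/T$. For the hull of $\mathcal G$, with a safe action appended, that term is therefore at least $\sqrt T(\log T)^{D-o(1)}$. Theorem 2 gives $\sqrt T\log T$ for every fixed $D$ and $J$.

## 6 Discussion

Analytic models obey the two basic leverage inequalities of linear models, with no assumption on Jacobians or identifiability. They give a broad family of nonconvex cost classes that avoid the price of their convex hull.

Our proof uses an ultrafilter and gives no estimate of $d$. The improvements are therefore in the dependence on $T$ and $\varepsilon$ for a fixed model. No bound in terms of $k$ and $D$ alone is possible, since a polynomial in two variables can interpolate an identity matrix of any size. Effective constants for specific architectures remain open. We also make no claim about the computational cost of (1).

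## Appendix A Detailed Related Work

**Nonlinear potentials.** Russo and Van Roy (2013) introduce the eluder dimension and bound it logarithmically for generalized linear models. Bakhtiari et al. (2026) localize it for those models. Li et al. (2022) separate it from generalized rank and from the star number, whose scale-sensitive form is due to Foster et al. (2021). The sum in Theorem 1(b) is a form of the generalized eluder dimension of Agarwal et al. (2023). Qin and Zhang (2026) build offline-oracle algorithms on nonlinear designs.

**Smooth parametric models.** Polynomial approximation bounds the potential of an analytic class by a dimension-dependent power of the logarithm, as for the Gaussian kernel (Srinivas et al., 2010; Huang et al., 2021). This is the best general bound we know of. Analyses that linearize around an estimate, such as Liu and Wang (2023), impose curvature and growth conditions.

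**Sensitivity sampling.** The integral in Theorem 1(a) is the total sensitivity of Langberg and Schulman (2010), whose sampling argument gives Corollary 1(b). Varadarajan and Xiao (2012) derive sensitivity bounds from bounds on maxima, with a logarithmic loss. Exponential weighting comes from sketching (Andoni, 2017; Woodruff and Yasuda, 2022).

**Analytic geometry.** Lemma 1 is Grauert–Hironaka division (see Bierstone and Milman, 1987). Lemma 2 and the finite design in Theorem 3 are Bautin-ideal arguments (Denef and van den Dries, 1988; Françoise and Yomdin, 1997). Our use of ultrafilters for uniform algebraic bounds follows van den Dries and Schmidt (1984). Step 3 below parallels the strict closedness of ideals in Tate algebras (Bosch et al., 1984). To our knowledge, Proposition 1 and the resulting potential bounds are new.

## Appendix B Useful Math Tools

Let $\mathbb R\{\theta\}$ be the ring of power series converging near the origin. By Rückert's theorem it is Noetherian, so every nonempty collection of its ideals has a maximal member.

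Order exponents by total degree and then lexicographically. The *initial exponent* of a nonzero series is its least exponent. The *diagram* of an ideal $J$ is the set of initial exponents of its nonzero elements. By definition,
$$\text{an element of }J\text{ with no exponent in the diagram of }J\text{ is zero.}\tag{2}$$
By Dickson's lemma, the diagram is a finite union $\bigcup_{j\le m}(\alpha^j+\mathbb N^k)$. Elements of $J$ with initial exponents $\alpha^1,\dots,\alpha^m$ form a *standard basis*. For $J=0$ the basis is empty.

**Lemma 1.** Let $G_1,\dots,G_m\in\mathbb R\{\theta,p\}$, where $G_j(\cdot,0)$ has initial exponent $\alpha^j$. Every $F\in\mathbb R\{\theta,p\}$ can be written as
$$F=\sum_jQ_jG_j+R,$$
where $Q_j,R\in\mathbb R\{\theta,p\}$ and no monomial of $R$ is divisible by any $\theta^{\alpha^j}$.

*Proof.* Rescale so that $G_j=\theta^{\alpha^j}+T_j$, where $T_j$ does not contain the monomial $\theta^{\alpha^j}$. Put $b_i=1+\eta^i$, with $\eta>0$ so small that $b\cdot\alpha>b\cdot\alpha^j$ for every $j$ and every exponent $\alpha$ after $\alpha^j$. Fix $b_0>\max_jb\cdot\alpha^j$ and use the submultiplicative norm
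$$\|F\|=\sum_{\alpha,\gamma}|F_{\alpha\gamma}|\,t^{\,b\cdot\alpha+b_0|\gamma|}.$$
For small $t>0$, we have $\|F\|<\infty$ and $\|T_j\|\le\frac12t^{b\cdot\alpha^j}$.

Assign each monomial of $F$ to the first $\theta^{\alpha^j}$ dividing it, or to $R$ if there is none. This gives $F=\sum_jQ_j\theta^{\alpha^j}+R$ with
$$\sum_j\|Q_j\|\,t^{b\cdot\alpha^j}+\|R\|=\|F\|.$$
The error $F-\sum_jQ_jG_j-R=-\sum_jQ_jT_j$ has norm at most $\|F\|/2$. Repeat the step on the error and sum the resulting series. ∎

**Lemma 2.** Let $R=\sum_\alpha R_\alpha(p)\theta^\alpha\in\mathbb R\{\theta,p\}$. There are a finite set $\Lambda$ and series $U_\alpha\in\mathbb R\{\theta,p\}$ with $R=\sum_{\alpha\in\Lambda}R_\alpha(p)U_\alpha(\theta,p)$.

*Proof.* Let $J\subseteq\mathbb R\{p\}$ be the ideal generated by all $R_\alpha$. Divide $R$ by a standard basis of $J$, using Lemma 1 with the roles of $\theta$ and $p$ exchanged. Each $\theta$-coefficient of the remainder lies in $J$, and so vanishes by (2). Finally, express each basis element through finitely many $R_\alpha$. ∎

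## Appendix C Proofs of the Potential Guarantees

We first prove Proposition 1, and then convert it into leverage bounds.

### C.1 Proof of Proposition 1

Let $\Omega_M$ be the set of instances with margin at least $M$. Suppose the proposition fails. Then the sets $\Omega_M$ and the complements of all good sets have the finite intersection property. Some ultrafilter $\mathcal U$ on the instances therefore contains every $\Omega_M$ and no good set. We will find a good set in $\mathcal U$.

Limits are taken along $\mathcal U$, and "almost all $\omega$" means all $\omega$ in a set belonging to $\mathcal U$. We identify families that agree for almost all $\omega$. Bounded families of vectors have limits, and $M_\omega\to\infty$. Translate the parameter so that $\vartheta_\omega\to0$.

**Step 1: a ring of coefficients.** Let $\mathcal B$ consist of the families
$$q_\omega=Q(\cdot,p_\omega),\qquad Q\in\mathbb R\{\theta,p\},\quad p_\omega\to0,$$
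where $p$ is any finite list of variables.

For almost all $\omega$, the functions $q_\omega$ are analytic and uniformly bounded on a fixed ball about $0$. Hence an identity between their germs holds on such a ball and can be evaluated at $\vartheta_\omega$. The family converges to $\bar q=Q(\cdot,0)$, both uniformly near $0$ and coefficientwise.

By concatenating parameter lists, we see that $\mathcal B$ is a ring and that $q\mapsto\bar q$ is a homomorphism. The ring contains the constant families from $\mathbb R\{\theta\}$ and all bounded scalar families. It also contains every family $h(\cdot,z_\omega)$ with $z_\omega\in\mathcal Z$: take $p_\omega=z_\omega-\lim z_\omega$.

**Step 2: an ideal at each scale.** Let $\mathcal I$ be the $\mathcal B$-module of finite sums $\sum_jq_jg_j$, where $q_j\in\mathcal B$ and $g_{j,\omega}\in S_\omega$. The number of terms does not depend on $\omega$.

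The coefficients are bounded and $M_\omega\to\infty$. Hence every $r\in f+\mathcal I$ satisfies
$$|r_\omega(\vartheta_\omega)|\ge\tfrac12|f_\omega(\vartheta_\omega)|>0\qquad\text{for almost all }\omega.\tag{3}$$

For a family $s=(s_\omega)$ of positive numbers, define
$$J(s)=\{\bar v:\ v\in\mathcal B,\ sv\in\mathcal I\}.$$
This is an ideal of $\mathbb R\{\theta\}$. Since $s'v=(s'/s)\,sv$,
$$J(s)\subseteq J(s')\qquad\text{whenever }s'/s\text{ is bounded.}\tag{4}$$

**Step 3: a remainder that cannot be reduced.** We claim that there are $s$ and $v\in\mathcal B$ with
$$sv\in f+\mathcal I,\qquad\bar v\notin J(s).\tag{5}$$

Call $s$ *admissible* if $sv\in f+\mathcal I$ for some $v\in\mathcal B$. The weight of $f$ is admissible. By Noetherianity, choose an admissible $s_0$ such that $J=J(s_0)$ is maximal among the ideals of admissible families. Fix $v_0\in\mathcal B$ with $s_0v_0\in f+\mathcal I$.

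Choose $G_1,\dots,G_m\in\mathcal B$ with $s_0G_j\in\mathcal I$ whose limits form a standard basis of $J$. Represent $v_0$ and all $G_j$ using one parameter family $p_\omega\to0$. Lemma 1 gives
$$v_0=\sum_jQ_jG_j+R,$$
where $R(\cdot,p_\omega)$ has no exponent in the diagram of $J$. We have $s_0R\in f+\mathcal I$, so (3) shows that $R(\cdot,p_\omega)\ne0$ for almost all $\omega$.

Apply Lemma 2 to $R$ and put
$$\sigma_\omega=\max_{\alpha\in\Lambda}|R_\alpha(p_\omega)|,\qquad v_\omega=\frac{R(\cdot,p_\omega)}{\sigma_\omega}=\sum_{\alpha\in\Lambda}\frac{R_\alpha(p_\omega)}{\sigma_\omega}\,U_\alpha(\cdot,p_\omega).$$
The family $\sigma$ is bounded and almost always positive. The last expression shows that $v\in\mathcal B$.

The Taylor coefficients of $v_\omega$ indexed by the finite set $\Lambda$ have maximum modulus one, so $\bar v\ne0$. Those indexed by the diagram of $J$ vanish, and the same holds for $\bar v$. Thus $\bar v\notin J$ by (2).

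Finally, $s=s_0\sigma$ is admissible, because $sv=s_0R$. By (4), $J(s)\supseteq J$, and maximality gives $J(s)=J$. This proves (5).

**Step 4: a good set.** Write out (5) using one parameter family, again denoted $p_\omega\to0$. On some $E_0\in\mathcal U$, the identity
$$s_\omega V(\cdot,p_\omega)=f_\omega+\sum_{j=1}^nP_j(\cdot,p_\omega)\,g_{j,\omega},\qquad g_{j,\omega}\in S_\omega,\tag{6}$$
holds on a fixed small ball. Here $V$ and the $P_j$ are fixed convergent series, and $V(\cdot,0)=\bar v$. Put $H_\omega=\{g_{1,\omega},\dots,g_{n,\omega}\}$.

Evaluating (6) at $\vartheta_\omega$ and using (3) gives $|f_\omega(\vartheta_\omega)|=O(s_\omega)$. Taking the supremum over the ball and using $\bar v\ne0$ gives $s_\omega=O(W_\omega)$. After shrinking $E_0$, property (G1) holds on it.

Say that $\omega'\in E_0$ *obstructs* $\omega\in E_0$ if
$$H_{\omega'}\cup\{f_{\omega'}\}\subseteq S_\omega\quad\text{and}\quad s_\omega\le2s_{\omega'}.$$
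Let $\eta_\omega=\inf\big(\{1\}\cup\{|p_{\omega'}|:\omega'\text{ obstructs }\omega\}\big)$ and $\eta=\lim\eta_\omega$.

Suppose $\eta=0$. For almost all $\omega$, we can choose an obstruction $\omega'=\omega'(\omega)$ with $|p_{\omega'}|\le\eta_\omega+1/M_\omega$. Then $p_{\omega'(\omega)}\to0$. Hence $v'_\omega=V(\cdot,p_{\omega'(\omega)})$ belongs to $\mathcal B$ and has limit $\bar v$. Identity (6) at $\omega'$ gives
$$s_\omega v'_\omega=\frac{s_\omega}{s_{\omega'}}\Big(f_{\omega'}+\sum_jP_j(\cdot,p_{\omega'})\,g_{j,\omega'}\Big).$$
All sections on the right belong to $S_\omega$. All coefficients belong to $\mathcal B$, since $s_\omega/s_{\omega'}\le2$. Thus $sv'\in\mathcal I$ and $\bar v\in J(s)$, contradicting (5).

Therefore $\eta>0$, and
$$E=\{\omega\in E_0:\ |p_\omega|<\eta/2<\eta_\omega\}$$
belongs to $\mathcal U$. No member of $E$ obstructs a member of $E$, which is (G2). So $E$ is good, a contradiction. ∎

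### C.2 Proof of Theorem 1

Take $M$ from Proposition 1, with $L$ good sets and a common bound $N$. Assign each instance of margin $M$ to one good set containing it.

**Two counting bounds.** Consider sections $f_1,\dots,f_n$ and points $\vartheta_1,\dots,\vartheta_n\in\Theta$.

Call $i$ a *peak* if $|f_i(\vartheta_i)|>M\max_{j\ne i}|f_j(\vartheta_i)|$. A peak defines an instance with $S=\{f_j:j\ne i\}$, and distinct peaks have distinct sections. Among the peaks assigned to one good set, let $j$ have the largest scale. By (G2), the section of every other peak in that set must be a helper of $j$. Hence
$$\#\text{peaks}\le L(N+1).\tag{7}$$

Call $i$ a *record* if $|f_i(\vartheta_i)|>M\max\{1,\max_{j<i}|f_j(\vartheta_i)|\}$. A record defines an instance with $S=\{f_j:j<i\}$. Let $\kappa$ be the maximum of $1$ and all the weights. By (G1), the scales of records lie in $[1/N,N\kappa]$. By (G2), successive scales within one good set more than double. Hence
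$$\#\text{records}\le L\big(1+\log_2(N^2\kappa)\big).\tag{8}$$

**Random weights.** Fix points $z_i$ with masses $m_i>0$, and put $m=\sum_im_i$. Fix arbitrary $\vartheta_i\in\Theta$ and write $x_{ij}=m_jh(\vartheta_i,z_j)^2$. Let $\xi_0,\dots,\xi_n$ be independent standard exponential variables. Recall that $\min_j\xi_j/b_j$ is exponential with rate $\sum_jb_j$.

First give $z_i$ the weight $\sqrt{m_i/\xi_i}$. Then
$$\mathbb P(i\text{ is a peak})=\frac{x_{ii}}{x_{ii}+M^2\sum_{j\ne i}x_{ij}}\ge\frac1{M^2}\cdot\frac{x_{ii}}{\sum_jx_{ij}}.$$
Sum over $i$, apply (7), and take the supremum over each $\vartheta_i$. This proves (a) for finitely supported measures, with constant $M^2L(N+1)$.

Next use the weights $\sqrt{m_i\xi_0/(\lambda\xi_i)}$. The same calculation gives
$$\mathbb P(i\text{ is a record})\ge\frac1{M^2}\cdot\frac{x_{ii}}{\lambda+\sum_{j\le i}x_{ij}}.$$
For $u\ge1$ we have $\mathbb P(\kappa^2>u)=m/(m+\lambda u)$, so $\mathbb E\log\kappa^2=\log(1+m/\lambda)$. Taking expectations in (8) yields
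$$\sum_i\sup_\theta\frac{m_ih_\theta(z_i)^2}{\lambda+\sum_{j\le i}m_jh_\theta(z_j)^2}\le M^2L\big(1+2\log_2N+\log(1+m/\lambda)\big).$$
If $m\ge\lambda$, the right side is $O(\log(1+m/\lambda))$. If $m<\lambda$, the left side is at most $\|h\|_\infty^2m/\lambda$, which has the same order.

For finitely supported $\mu_1,\dots,\mu_T$, list their atoms in increasing order of $t$. The denominators in (b) are at least those displayed above, which proves (b) in this case.

**General measures.** For $\lambda>0$, compactness and continuity of $h$ make $\ell_\lambda(z\|\mu)$ jointly continuous in $z$ and in $\mu$ with the weak topology. Weak approximation by finitely supported measures proves (b). It also proves $\int\ell_\lambda(z\|\mu)\,\mu(dz)\le d$. Letting $\lambda\downarrow0$ gives (a) by monotone convergence. ∎

### C.3 Proof of Corollary 1

(a) For an eluder sequence at threshold $\varepsilon'$, apply Theorem 1(b) to $\mathcal K-\mathcal K$ with $\mu_i=\delta_{z_i}$ and $\lambda=\varepsilon'^2$. Each term exceeds $1/3$. Thus $n\le3d_{\mathcal K}\log(1+n/\varepsilon^2)$, which gives $n=O(\log(2/\varepsilon))$. For a star, each point has leverage above $1/2$ under the counting measure, so Theorem 1(a) gives $n\le2d_{\mathcal K}$.

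(b) Apply Theorem 1(a) to $h_\theta(z,y)=g_\theta(z)-y$ and the counting measure $\mu$ of the dataset. The leverages $\sigma_i$ have sum $\Sigma\le d$. Points with $\sigma_i=0$ never contribute loss and can be discarded.

Sample $i$ with probability $\sigma_i/\Sigma$. Whenever $\mu(h_\theta^2)>0$, the function
$$i\mapsto\frac{\Sigma\,h_\theta(z_i,y_i)^2}{\sigma_i\,\mu(h_\theta^2)}$$
has mean one and values in $[0,d]$.

These functions are restrictions of the family $(z,y,w)\mapsto c\,w\,h_\theta(z,y)^2$, indexed by $(c,\theta)$. After enlarging the compact domains to finite unions of boxes, this family is definable in the o-minimal structure of restricted analytic functions (Denef and van den Dries, 1988). It therefore has finite pseudo-dimension (Laskowski, 1992).

For a bounded class of finite pseudo-dimension, a sample whose size depends only on the bound, the pseudo-dimension and $\varepsilon$ estimates all means within $\varepsilon$ with positive probability (Pollard, 1984). Such a sample of size $n_0$, with weights $\Sigma/(n_0\sigma_i)$, is the required subset. Zero losses are preserved automatically. ∎

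## Appendix D Proof of the Regret Guarantee

*Proof of Theorem 2.* We use two facts from HSA (Appendices G.3 and B).

- On $n$ adaptively collected observations, least squares over $\mathcal K$ has in-sample squared error at most $2\log\mathcal N(\mathcal K,1/n)+2\log(1/\zeta)+7$, with probability at least $1-\zeta$.
- Adapted variables $L_t\in[0,1]$ satisfy $\sum_t\mathbb E_{t-1}L_t\le2\sum_tL_t+2\log(1/\zeta)$, with probability at least $1-\zeta$.

An analytic model is uniformly Lipschitz in its parameter, so $\log\mathcal N(\mathcal K,u)=O(\log(2/u))$. Let $\beta$ be the largest of the regression bounds over both classes and $n\le T$, with $\zeta=\delta/(4T)$. With probability at least $1-\delta/2$, all confidence sets contain the true functions. On this event, every $\pi_t$ is feasible.

We next use the safe mixture of Pacchiano et al. (2024) and HSA. Fix $x$ and put
$$e=[V_t(x,\pi^*)-\tau]_+\le w_t^{\mathcal C}(x,\pi^*),\qquad\gamma=\frac\Delta{\Delta+e},\qquad p=\gamma\pi^*(\cdot\mid x)+(1-\gamma)\delta_{a_0}.$$
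Then $V_t(x,p)\le c_0+\gamma(\Delta+e)=\tau$, and
$$f^*(x,\pi^*)-f^*(x,p)\le1-\gamma=\frac{\gamma e}\Delta\le\frac{w_t^{\mathcal C}(x,p)}\Delta.$$
So the objective in (1) is at least $f^*(x,\pi^*)$ at $p$, and hence also at $\pi_t$. It follows that
$$f^*(x,\pi^*)-f^*(x,\pi_t)\le2w_t^{\mathcal F}(x,\pi_t)+\frac{w_t^{\mathcal C}(x,\pi_t)}\Delta.\tag{9}$$

A difference $h$ of two members of $\mathcal S_t^{\mathcal K}$ satisfies $1+\sum_{i\le t}h(Z_i)^2\le2+4\beta$. Theorem 1(b), with $\lambda=1$ and $\mu_t=\delta_{Z_t}$, therefore gives on every history
$$\sum_{t\le T}w_t^{\mathcal K}(Z_t)^2\le(2+4\beta)\,d_{\mathcal K}\log(1+T).$$
Apply Cauchy–Schwarz and the second fact, with $\zeta=\delta/4$ for each class:
$$\sum_{t\le T}\mathbb E_{X\sim Q_t}w_t^{\mathcal K}(X,\pi_t)\le2\sqrt{T(2+4\beta)\,d_{\mathcal K}\log(1+T)}+2\log(4/\delta).$$
Summing (9) completes the proof. ∎

## Appendix E Proof of the Reward-Design Guarantee

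*Proof of Theorem 3.* Let $h(\theta,a)$ parametrize the differences of the given analytic class on $\mathcal A$. We normalize these differences locally and then apply Theorem 1.

Fix $\theta_0\in\Theta$. Let $J$ be the ideal generated by the germs of $h(\cdot,a)$ at $\theta_0$, for $a\in\mathcal A$. Let $G=(G_1,\dots,G_m)$ be a standard basis of $J$. Each $G_j$ is a finite combination of generators. So there is a finite set $A_0\subseteq\mathcal A$ with
$$|G(\theta)|\le C_1\max_{a\in A_0}|h(\theta,a)|\qquad\text{near }\theta_0.\tag{10}$$

Near any $a'\in\mathcal A$, divide $h$ by $G$ using Lemma 1 with parameter $a-a'$. For nearby $a\in\mathcal A$, the germ of the remainder belongs to $J$ and vanishes by (2). By compactness, there are a closed ball $U$ about $\theta_0$, finitely many compact sets $A^l$ with union $\mathcal A$, and maps $Q^l$ analytic near $U\times A^l$, such that (10) holds on $U$ and
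$$h(\theta,a)=\langle G(\theta),Q^l(\theta,a)\rangle\qquad(\theta\in U,\ a\in A^l).\tag{11}$$

Together, (10) and (11) give $\|h_\theta\|_\infty\le C_2\max_{A_0}|h_\theta|$ on $U$. Cover $\Theta$ by finitely many such balls. The uniform distribution on any nonempty finite subset of $\mathcal A$ containing all their sets $A_0$ has bounded condition number at every context. This proves the first claim.

Now fix $x$ and write $\pi_t$ for $\pi_t(\cdot\mid x)$. Since $d_x\ge\mathcal V_x(\rho_x)$, every reward difference $h$ at $x$ satisfies $d_x\rho_x(h^2)\ge\|h\|_\infty^2\ge\pi_t(h^2)$. Hence
$$q_t(x,a)\le2\sup_\theta\frac{h_\theta(a)^2}{\|h_\theta\|_\infty^2+\pi_{\le t}(h_\theta^2)}.\tag{12}$$

For each pair $(U,A^l)$, consider the analytic model
$$\tilde h\big((\theta,u),a\big)=\langle u,Q^l(\theta,a)\rangle,\qquad\theta\in U,\quad|u|\le1,\quad a\in A^l.$$
Take $\theta\in U$ and $a\in A^l$. If $G(\theta)=0$, the ratio in (12) is zero. Otherwise, divide its numerator and denominator by $|G(\theta)|^2$. By (10) and (11), the ratio is at most the leverage of $a$ in the model $\tilde h$, with $\lambda=C_1^{-2}$ and with $\pi_{\le t}$ restricted to $A^l$.

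Theorem 1(b) bounds the cumulative contribution of each pair by $O(\log(1+T))$. There are finitely many pairs, and they do not depend on $x$. ∎

## Appendix F Why Weaker Conditions Are Insufficient

*Proof of Proposition 2(a).* Let $\mathcal A=[0,1)\cup\{1,2,\dots\}$, and let $r_j$ be the Rademacher functions on $[0,1)$. Put $\varepsilon_0=0$ and $\varepsilon_j=1/(8j)$ for $j\ge1$. For $j\ge0$, define
$$f_j(a)=\tfrac14+\varepsilon_jr_j(a)\quad(a<1),\qquad f_j(a)=\tfrac12+\varepsilon_j\mathbf 1\{a=j\}\quad(a\ge1).$$
All but at most $1/(8u)$ of these functions are within $u$ of $f_0$, which gives the entropy bound. Under Lebesgue measure on $[0,1)$, the difference $f_i-f_j$ has second moment $\varepsilon_i^2+\varepsilon_j^2$ for $i\ne j$. Its supremum norm is at most $\varepsilon_i+\varepsilon_j$, so the condition number is at most $2$. With $\pi_t=\delta_t$, the difference $f_t-f_0$ gives $q_t(x,t)\ge1/d_x$.

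For regret, use Bernoulli rewards and let $K=\lceil T^{1/3}\rceil\ge9$. If the expected number of pulls in $[0,1)$ under $f_0$ exceeds $K^2$, then the expected regret exceeds $K^2/4$.

Otherwise, choose $j\in(K,2K]$ whose expected number of pulls under $f_0$ is at most $T/K\le K^2$. Each pull of $j$ or of $[0,1)$ contributes at most $\frac{64}7\varepsilon_j^2\le1/(7K^2)$ to the relative entropy between the interaction laws under $f_0$ and $f_j$. Other pulls contribute nothing. By Pinsker's inequality, the total variation distance is at most $1/\sqrt7$.

Under $f_j$, action $j$ is therefore pulled at most $T/K+T/\sqrt7\le T/2$ times in expectation. Every other action loses at least $\varepsilon_j$, so the expected regret is at least $T/(32K)$. ∎

*Proof of Proposition 2(b).* Let $\chi_j$ be a fixed smooth bump of height one, rescaled to have support in $(1/(j+1),1/j)$. Put
$$h(\theta,z)=\sum_{j\ge1}e^{-\log^2j}\chi_j(\theta)\chi_j(z).$$
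The derivatives of order $r$ of the $j$th term are $O(j^{2r}e^{-\log^2j})$, so $h$ is smooth. The class contains zero and disjointly supported bumps of heights $e^{-\log^2j}$. Those of height above $\varepsilon$ form both a star and an eluder sequence. ∎

*Proof of Proposition 2(c).* The set $\mathcal K-\mathcal K$ is symmetric and convex. It contains each function $e^{-|z-\theta|^2}$, and hence every combination of them whose coefficients have $\ell_1$ norm at most one.

First take $D=1$. With $y=e^{2z/n}$,
$$e^{-(z-j/n)^2}=e^{-z^2}e^{-j^2/n^2}y^j\qquad(0\le j<n).$$
At the nodes $z=i/n$ for $0\le i<n$, the values of $y$ lie in $[1,e^2]$ and are at least $2/n^2$ apart. Their Lagrange basis polynomials therefore have coefficient norm at most $(5n^2)^n$.

Taking tensor products, we obtain a grid of $n^D$ points with the following property. For each grid point, some element of $\mathcal K-\mathcal K$ is at least $b_n=e^{-2D}(5n^2)^{-nD}$ there and vanishes at all other grid points. Thus $d_E(\mathcal K,\varepsilon)\ge n^D$ whenever $\varepsilon<b_n$.

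A linear space of dimension below $n^D$ is annihilated by a signed measure on the grid of total variation one. Some atom of that measure has modulus at least $n^{-D}$. The corresponding element of $\mathcal K-\mathcal K$ is at uniform distance at least $b_n/n^D$ from the space. Both claims follow by taking the largest $n$ with $b_n/n^D>\varepsilon$. ∎
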